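# Chaos at the Margin: Existence and Collapse of the Stochastic Edge of Multi-Pass SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic edge is the step size at which the Jacobian cocycle of SGD starts to expand. We ask whether it exists for a ridge-regularized classifier trained by many passes over one dataset, and what happens to it as the loss sharpens to the hinge. We treat deterministic, nearly orthogonal, non-separable datasets, including Gaussian features with noisy labels when $n/d$ is a large enough constant. At every fixed step size, the top exponent tends to $+\infty$ with the sharpness of the loss. For the Huberized hinge this holds almost surely, at infinite time, on a fixed dataset of large dimension. For the logistic loss it holds with the dimension sent to infinity first. Thus the edge exists and collapses to zero. At the hinge itself the cocycle is a scalar contraction, yet two runs with a common sample order amplify any small macroscopic separation and stay apart for $e^{b\sqrt n}$ epochs, at every step size. The proof needs neither a mean-field closure nor stationarity. It uses a one-way flux of samples across the margin and the fact that a perturbation has a short description.

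## 1. Introduction

When two runs of SGD share the sample order $I_0,I_1,\dots$, their linearized difference is carried by the cocycle

$$\Phi_m=\prod_{r=0}^{m-1}\Big(I-\eta\nabla^2\widehat L_{I_r}(\theta_r)\Big).\tag{1}$$

Anonymous (n.d.) studies this product in the proportional regime and calls the zero of its long-time growth rate the *stochastic edge*. The general theorem there assumes that the rate changes sign, and the logistic formula assumes that the iterate stays on the teacher line. Available mean-field theorems cover bounded horizons and Lipschitz gradients (Fan & Wang, 2026; Nishiyama & Imaizumi, 2026). The exponents of Chemnitz & Engel (2025) are evaluated at a fixed minimum. None of these results shows that a multi-pass logistic run has an expanding phase.

The logistic formula also suggests a paradox. Its bulk threshold has the mean squared curvature of the loss in the denominator. If the loss bends over a width $1/\beta$, that mean square should be of order $\beta$, so the edge should tend to zero as $\beta\to\infty$. But the limit is the hinge loss, whose curvature vanishes almost everywhere and whose cocycle contracts at every step size. *Is the stochastic edge of a support vector machine at zero or at infinity?*

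We show that it is at zero. The first main result says that, for a sharp loss, a small perturbation is unlikely to keep its order of magnitude over a fixed number of epochs. The second deduces positive exponents for smooth losses. The third shows that finite perturbations persist for a stretched-exponential time, even at the hinge. Irregular motion with a contracting linearization is known in physics as stable chaos (Politi et al., 1993).

The heuristic mechanism is due to van Vreeswijk & Sompolinsky (1998) and Keup et al. (2021), who derived it by mean-field methods for binary neural networks. At separation $\delta$, a fraction of order $\delta$ of the thresholds disagree, and their contribution to the squared distance outweighs a contraction of order $\delta^2$. In optimization, small steps on smooth convex losses are nonexpansive (Hardt et al., 2016). Bassily et al. (2020) prove instability for a specially constructed nonsmooth loss, whose iterates keep moving in new orthogonal directions. Meng et al. (2024) find cycles of full-batch gradient descent on logistic regression. Lower bounds on Lyapunov exponents such as those of Blumenthal et al. (2017) use noise with a density, whereas our only noise is the choice among $n$ fixed samples.

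The difficulty is data reuse. After many passes, the margins might avoid the bend of the loss, or the perturbation might be orthogonal to the samples that reach it. We exclude both possibilities from an arbitrary bounded starting point, which allows the estimate to be iterated. Section 2 sets up the model and Section 3 states the theorems. Section 4 treats Gaussian data and logistic regression. Section 5 outlines the proofs, which are given in the appendices and use no theorem of Anonymous (n.d.).

## 2. Problem Setting and Common-Noise Replicas

### 2.1. Dynamics and Data

Each row $x_i$ of $X\in\mathbb R^{n\times d}$ is a feature vector multiplied by its label. Fix a step size $\eta>0$, a ridge $\lambda>0$ and a margin $c\ge0$. Put $\mu=\eta\lambda$ and $\gamma=1-\mu/n$. With $I_m$ independent and uniform on $[n]$, the iteration is

$$\theta_{m+1}=\gamma\theta_m+\eta\,s_\beta(x_{I_m}^\top\theta_m-c)\,x_{I_m}.\tag{2}$$

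Here $-s_\beta$ is the derivative of the logistic loss, the Huberized hinge or the hinge, respectively:

$$s_\beta(y)=\frac1{1+e^{\beta y}},\qquad s_\beta(y)=\min\{1,(\tfrac12-\beta y)_+\},\qquad s_\infty(y)=\mathbf 1\{y\le0\}.$$

This is the batch-size-one case of the scaling in Anonymous (n.d.), and the risk is strongly convex. Parentheses denote epoch time, so $\theta(t)=\theta_{\lfloor nt\rfloor}$. Let $K=XX^\top$, and let $K^\circ$ be $K$ with its diagonal set to zero.

**Assumption 2.1** (Admissible data)**.** We have $n/d\to\phi\in(0,\infty)$, and $X$ belongs to a class $\mathcal D_n$ on which the following hold uniformly.

- **(D1)** For a constant $L$, $\|K\|_{\rm op}\le L$ and $\max_j\sum_i(K^\circ_{ij})^4\le L/n$. Also $\max_i|K_{ii}-1|\to0$.
- **(D2)** The matrix with entries $(K^\circ_{ij})^2-1/d$ tends to zero in operator norm.
- **(D3)** Every $\theta$ has $x_i^\top\theta\le0$ for at least $4d$ indices.
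- **(D4)** For each $k$ there is $\varsigma_k\in(0,1)$ with the following property for large $n$. If unit vectors $p_1,\dots,p_k$ lie in the span of one arbitrary vector and at most $\varsigma_kn$ rows of $X$, then $\min_l|x_i^\top p_l|\le\varsigma_k/\sqrt d$ for at most $3d$ indices.

Conditions (D1)–(D2) express near-orthogonality, (D3) non-separability and (D4) general position. Constants may depend on the classes $(\mathcal D_n)$ and on $\eta,\lambda,c$. An event holds *with overwhelming probability* if it fails with probability at most $e^{-b\sqrt n}$ for large $n$, where $b>0$ depends only on the parameters held fixed.

**Definition 2.2** (Characteristic growth)**.** The factors of (1) are $\gamma I+\eta s_\beta'(x_{I_r}^\top\theta_r-c)x_{I_r}x_{I_r}^\top$, with later factors on the left. We use right derivatives at corners and set $s_\infty'=0$. For $u\neq0$, let

$$\Lambda^{(d)}_{1,t}=\frac1t\log\frac{\|\Phi_{\lfloor nt\rfloor}u\|}{\|u\|}.$$

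**Definition 2.3** (Replica at separation $\delta$)**.** Let $\|u\|=\sqrt d$. For $\delta>0$, run (2) from $\theta_0'=\theta_0+\delta u$ with the same sample order, and put $u_m=\gamma^{-m}(\theta_m'-\theta_m)/\delta$. For $\delta=0$, put $u_m=\gamma^{-m}\Phi_mu$. The *resolution* of the replica is $w=\max\{\delta,1/\beta\}$.

## 3. Main Results

Assumption 2.1 is in force throughout this section.

**Theorem 3.1** (Exit from every fixed range)**.** *For every $R$ there is an integer $T$ such that, for every $A>1$, there is $w_0>0$ with the following property. Fix $w_1\in(0,w_0]$. For large $n$, uniformly over $X\in\mathcal D_n$, $\|\theta_0\|\le R\sqrt d$, and all losses and replicas with $w_1\le w\le w_0$, the event*

$$\mathcal E=\big\{A^{-1}\sqrt d\le\|u_m\|\le A\sqrt d\ \text{ for all }m\le nT\big\}$$

*has probability at most $1/2$. If $\delta\ge w_1$, its complement holds with overwhelming probability.*

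The horizon $T$ does not depend on $A$. Once fast contraction is excluded, this gives arbitrarily fast growth.

**Theorem 3.2** (Positive exponents)**.** *For every $\Lambda>0$ and $R$ there is $\beta_0$ such that the following hold for each finite $\beta\ge\beta_0$.*

1. *For the Huberized hinge, all $n\ge n_0(\beta)$, all $X\in\mathcal D_n$, all $\theta_0$ and all $u\ne0$,*
$$\liminf_{t\to\infty}\Lambda^{(d)}_{1,t}\ge\Lambda\qquad\text{almost surely.}$$
2. *For the logistic loss, $X\in\mathcal D_n$, $\|\theta_0\|\le R\sqrt d$ and an independent $u\sim\mathcal N(0,I_d)$,*
$$\lim_{t\to\infty}\liminf_{n\to\infty}\mathbb P\big(\Lambda^{(d)}_{1,t}\ge\Lambda\big)=1.\tag{3}$$

At $\beta=\infty$, by contrast, $\Phi_m=\gamma^mI$ and the exponent is $-\mu+o(1)$. The next theorem shows that this value does not describe finite perturbations.

**Theorem 3.3** (Persistent separation)**.** *For every $R$ there are $\delta_\star,\beta_0,C>0$ with the following property. Take any of the three losses with $\beta_0\le\beta\le\infty$, and fix $\delta>0$. Suppose that $\|\theta_0\|,\|\theta_0'\|\le R\sqrt d$ and $\|\theta_0-\theta_0'\|\ge\delta\sqrt d$. Then, for some $b>0$, with overwhelming probability,*

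$$\|\theta(t)-\theta'(t)\|\ge\delta_\star\sqrt d\qquad\text{for all }\ C\log(2+1/\delta)\le t\le e^{b\sqrt n}.$$

The floor $\delta_\star$ is independent of the initial separation, and $\eta$ may be any positive constant.

## 4. Gaussian Designs and the Logistic Specialization

**Proposition 4.1** (Gaussian data are admissible)**.** *Let the features be independent $\mathcal N(0,I_d/d)$ vectors. Given the features, let the labels be independent, with label $i$ taking each sign with probability at least $q_i$. Suppose that $\sum_iq_i\ge qn$ with probability tending to one, that $\phi>1$, and that $q\phi>8\log(e\phi)$. Then there are admissible classes with $\mathbb P(X\in\mathcal D_n)\to1$.*

This covers every logistic teacher of finite signal strength once $\phi$ is large enough. For such data and the logistic loss, call a step size *chaotic* if (3) holds for some $\Lambda>0$. Let $\eta_c(\beta,\lambda)$ be the infimum of the chaotic step sizes.

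**Corollary 4.2** (Existence and collapse of the edge)**.**

1. *For fixed $\lambda$, we have $\eta_c(\beta,\lambda)\ge8/\beta$, and $\eta_c(\beta,\lambda)\to0$ as $\beta\to\infty$.*
2. *For ordinary logistic regression ($\beta=1$, $c=0$) and every sufficiently small ridge, $8\le\eta_c(1,\lambda)<\infty$. Moreover, $\lambda\eta_c(1,\lambda)\to0$ as $\lambda\to0$.*

The Hessian of the full risk has norm $O(1/n)$ in this scaling, so these transitions occur far below the full-batch threshold $2/\lambda_{\max}$.

*Remark 4.3* (Scope). We treat constant step size and batch size one. We do not determine the rate at which $\eta_c$ collapses or prove that the sign change is unique. For the logistic loss, the exponent bound is proved only in the order of limits (3), because individual Jacobians can be singular.

## 5. Proof Roadmap and Technical Contributions

The main estimate concerns a single run. Define

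$$Y_i(t)=x_i^\top\theta(t)-c,\qquad \sigma_i=\inf\{t\ge1:|Y_i(t)|\le n^{-1/5}\}.$$

Sample $i$ *arrives* if $\sigma_i\le T-1$. For $1/h\in\mathbb N$, an *$h$-mask* is a list $(Z_1,\dots,Z_n)$ in which each $Z_i$ is a union of intervals $((l-1)h,lh]\subset[0,T]$. Its *width* is the largest Lebesgue measure of a $Z_i$. It *catches* an arriving sample $i$ if $\sigma_i\in Z_i$.

**Proposition 5.1** (Arrivals at the margin)**.** *For every $R$ there is an integer $T\ge3$ such that, for every $\varepsilon>0$, there are $\rho,r_0,\varepsilon_1\in(0,1)$ for which each statement below holds with overwhelming probability. The bounds are uniform over $X\in\mathcal D_n$, $\|\theta_0\|\le R\sqrt d$ and losses with $\beta\ge16/\eta$.*

1. *At least $3.9d$ samples arrive.*
2. *At most $\varepsilon n$ draws $m<nT$ have $|Y_{I_m}(m/n)|\le\rho$.*
3. *For each fixed $r\in(0,r_0]$, all but $\varepsilon n$ arriving samples spend at least $r^{7/4}$ epochs with $Y_i\in(0,r)$, and at least $r^{7/4}$ with $Y_i\in(-r,0)$, during $[\sigma_i,\sigma_i+r]$.*
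4. *For each fixed $h$ there is $\varepsilon_2>0$ such that, in any prescribed family of at most $e^{\varepsilon_2n}$ $h$-masks of width at most $\varepsilon_1$, no mask catches more than $\varepsilon n$ samples.*

Part 1 is a flux argument. A sample's own updates only raise its margin, so it must return across zero through the small effects of other updates. Parts 3 and 4 compare these effects with Brownian motion.

A perturbation changes appreciably only at the rare draws near the bend of the loss. Its path therefore has a description of length $\varepsilon_2n$. By part 4, few samples arrive just when their projection on the perturbation is briefly small. By part 3, the remaining samples inject far more energy than a bounded perturbation can absorb.

Appendix A collects concentration bounds. Appendices B and C prove Proposition 5.1, and Appendix D proves Theorem 3.1. Appendices E and F contain the remaining proofs.

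## Impact Statement

This work is theoretical. It shows that fixing the data order need not make the weights of a strongly convex model insensitive to initialization. It makes no claim that test accuracy is affected.

## References

Anonymous. Beyond the Hessian edge: The stochastic stability cocycle of mini-batch SGD. Manuscript under review, n.d.

Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

Blumenthal, A., Xue, J., and Young, L.-S. Lyapunov exponents for random perturbations of some area-preserving maps including the standard map. *Annals of Mathematics*, 185, 2017.

Chemnitz, D. and Engel, M. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. *JMLR*, 26(134), 2025.

El Karoui, N. The spectrum of kernel random matrices. *Annals of Statistics*, 38, 2010.

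Fan, Z. and Wang, L. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.

Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Keup, C., Kühn, T., Dahmen, D., and Helias, M. Transient chaotic dimensionality expansion by recurrent networks. *Physical Review X*, 11, 2021.

Lehec, J. Representation formula for the entropy and functional inequalities. *Annales de l'IHP Probabilités et Statistiques*, 49, 2013.

Meng, S. Y., Orvieto, A., Cao, D. Y., and De Sa, C. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.

Nishiyama, S. and Imaizumi, M. High-dimensional limit of stochastic gradient flow via dynamical mean-field theory. arXiv:2602.06320, 2026.

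Politi, A., Livi, R., Oppo, G.-L., and Kapral, R. Unpredictable behaviour in stable systems. *Europhysics Letters*, 22, 1993.

van Vreeswijk, C. and Sompolinsky, H. Chaotic balanced state in a model of cortical circuits. *Neural Computation*, 10, 1998.

## A. Concentration and A Priori Bounds

We take $n$ large enough that $3/4\le K_{ii}\le5/4$. Note that $d\le n$ and $\|K^\circ\|_{\rm op}\le L$. A quantity at step $m$ is *predictable* if it is determined by $I_0,\dots,I_{m-1}$.

**Lemma A.1** (Sampling)**.** *Let $W_{m+1}-W_m=\Delta_m(I_m)$ for $m<nT$, with each $\Delta_m(j)$ predictable. Let $\bar W_m=W_0+\sum_{l<m}n^{-1}\sum_j\Delta_l(j)$ be the compensator.*

1. *If $\sum_j\Delta_m(j)^2\le C/n$, then for each $\varepsilon>0$, $\max_m|W_m-\bar W_m|\le\varepsilon$ with overwhelming probability.*
2. *If $W\ge0$ and $\bar W\le a$ for a constant $a>0$, then $\max_mW_m\le10a$ with probability at least $9/10$. Under the hypothesis of part 1, this holds with overwhelming probability.*

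*Proof.* In part 1, the martingale $W-\bar W$ has increments $O(n^{-1/2})$ and total conditional variance $O(1/n)$. Apply the inequality of Freedman (1975). For part 2, apply the maximal inequality to the nonnegative martingale $W-\bar W+a\ge W$. The last assertion follows from part 1. □

**Lemma A.2** (Counts and norms)**.** *Let $N_j(t)$ count the draws of $j$ up to time $t$. For each $B\ge0$, with overwhelming probability,*

$$\frac1n\sum_jN_j(T)^2\,\mathbf 1\{N_j(T)>B\}\le C_Te^{-B/2}.\tag{4}$$

*There are $R_0,b>0$ such that, with overwhelming probability, every run satisfies $\|\theta(t)\|\le\|\theta_0\|+R_0\sqrt d$ for all $t\le e^{b\sqrt n}$.*

*Proof.* A count $N=N_j(T)$ satisfies $\mathbb Ee^{2N}\le e^{7T}$. Hence all counts are at most $\sqrt n$ with overwhelming probability. Let $f(N)=\min(N,\sqrt n)^2\mathbf 1\{N>B\}$. Since $e^x\le1+xe^x$,

$$\mathbb Ee^{f(N)/\sqrt n}\le1+n^{-1/2}\,\mathbb E[N^2e^N;N>B]\le1+\tfrac12C_Te^{-B/2}n^{-1/2}.$$

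Multinomial counts are negatively associated and $f$ is nondecreasing, so Chernoff's bound gives (4).

Let $N^{(k)}$ be the vector of counts in epoch $k$. Unrolling (2) and using $0\le s_\beta\le1$ gives, for $t\in n^{-1}\mathbb N$,

$$\|\theta(t)\|\le e^{-\mu t}\|\theta_0\|+\eta\sqrt L\sum_{k\le\lceil t\rceil}e^{-\mu(t-k)}\|N^{(k)}\|.\tag{5}$$

Apply (4) with $T=1$ and $B=0$ to each epoch, and take a union bound. □

## B. The Tagged-Sample Limit

Write $s_j=s_\beta(Y_j)$ and decompose $Y_i=Y_i(0)+J_i+M_i+F_i$. At a step with $I_m=j$, the three increments are

$$\Delta J_i=\eta K_{ii}s_i\mathbf 1\{i=j\},\qquad \Delta M_i=\eta K^\circ_{ij}s_j-\frac\eta n(K^\circ s)_i,\qquad \Delta F_i=\frac\eta n(K^\circ s)_i-\frac\mu nx_i^\top\theta_m.$$

Put $v_n(t)=\eta^2d^{-1}\sum_js_j(t)^2$. Since $s_\beta\ge1/2$ on $(-\infty,0]$, condition (D3) gives $\eta^2\le v_n\le2\phi\eta^2$.

**Lemma B.1** (Empirical Itô formula)**.** *Fix $t_0$, a function $\psi\in C_b^3$ and predictable weights $|G_i|\le1$. Let $\widetilde M_i=M_i-M_i(t_0)$. With overwhelming probability, the difference*

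$$\frac1n\sum_i\sum_{nt_0\le m<nt}G_i\,\Delta\psi(\widetilde M_i)-\frac12\int_{t_0}^tv_n\,\frac1n\sum_iG_i\,\psi''(\widetilde M_i)\,dt'$$

*is smaller than any fixed tolerance, uniformly in $t\in[t_0,T]$.*

*Proof.* Expand one increment of the first sum, given $I_m=j$. The linear term is $\eta n^{-1}(K^\circ(G\psi'))_js_j$ minus its average over $j$. Its squares sum over $j$ to $O(1/n)$.

The quadratic term is $O(1/n)$ because $\sum_i(\Delta M_i)^2\le C$. By (D2), its average over $j$ is $\frac{v_n}{2n^2}\sum_iG_i\psi''(\widetilde M_i)+o(1/n)$. The remainder is $o(1/n)$ because $\max_i|\Delta M_i|=O(n^{-1/4})$ by (D1). Lemma A.1 applies. □

We regard $N_i,J_i$ as finite measures with the weak topology, and $M_i,F_i$ as linearly interpolated paths with the uniform topology.

**Lemma B.2** (Limit with an anticipating mask)**.** *Fix $R,T,h$ and take any sequence of instances allowed in Proposition 5.1. Let $E_n$ be events with $\mathbb P(E_n)\ge e^{-o(\sqrt n)}$. Let $Z^n$ be $h$-masks that may depend on the whole sample order, but take values in deterministic families of size $e^{o(n)}$.*

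*Along a subsequence, one can choose outcomes in $E_n$ for which $(Z_i^n,Y_i(0),N_i,J_i,M_i,F_i)$, with $i$ uniform on $[n]$, converges in law. Let $\mathcal F$ be the augmented filtration of the limit $(Y(0),N,J,M,F)$, let $\mathcal G$ be its initial enlargement by $Z$, and put $Y=Y(0)+J+M+F$. Then:*

1. *$N$ is a rate-one $\mathcal F$-Poisson process, and $J$ is nondecreasing and moves only at its points.*
2. *$M$ is a continuous $\mathcal G$-martingale with $d\langle M\rangle=v(t)\,dt$, where $v$ is deterministic and $\eta^2\le v\le2\phi\eta^2$.*
3. *$F$ is absolutely continuous. For almost every $t$, $\mathbb P(Y(t)\le0)\ge4/\phi$ and $\mathbb E\dot F(t)^2+\mathbb EY(t)^2\le C$, with $C$ independent of $T$.*

*Proof.* We use countably many estimates below, each valid with overwhelming probability at any fixed tolerance. Since $\mathbb P(E_n)\ge e^{-o(\sqrt n)}$, a diagonal choice gives outcomes in $E_n$ that satisfy all of them with tolerances tending to zero.

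**Step 1: tightness.** The mean empirical law of the $N_i$ tends to the Poisson law. Changing one draw affects only two of them, so the bounded-differences inequality gives convergence of the empirical law itself. Also $0\le dJ_i\le2\eta\,dN_i$.

Lemma A.2 bounds the empirical second moments of $Y_i(t)$ and $\dot F_i(t)$, with a constant independent of $T$. This gives tightness of $Y_i(0)$ and $F_i$. In any limit, part 3 then follows from lower semicontinuity and (D3).

For $M$, fix $\varepsilon>0$ and a time interval of length $\ell$. Apply Lemma B.1 with $\psi(y)=\cosh(y/\sqrt\ell)$ on $[-2\varepsilon,2\varepsilon]$, stopping each $\widetilde M_i$ when its modulus reaches $\varepsilon$. Grönwall's inequality bounds the stopped empirical mean of $\psi$ by a constant. The stopped fraction is thus at most $C/\cosh(\varepsilon/\sqrt\ell)$. Its sum over $T/\ell$ intervals tends to zero with $\ell$, which proves tightness.

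Pass to a convergent subsequence on which $v_n\to v$ weakly.

**Step 2: identification in $\mathcal F$.** Take rational $t_0<t_1$. Let $G_i$ be a bounded continuous function of the history of sample $i$ up to $t_0$, from a countable determining class. Lemma B.1 with sines and cosines gives a linear integral equation in the limit, whose solution is

$$\mathbb E\big[Ge^{\mathrm i\xi(M(t_1)-M(t_0))}\big]=\mathbb E[G]\exp\Big(-\frac{\xi^2}2\int_{t_0}^{t_1}v\Big).$$

Hence $M$ has quadratic variation $\int v$. Lemma A.1 gives $n^{-1}\sum_iG_i(N_i(t_1)-N_i(t_0)-t_1+t_0)\to0$. This passes to the limit by (4) and proves part 1.

**Step 3: enlargement by the mask.** Now let $G_i$ depend also on $Z_i$, for a fixed mask in the family. The vector $y=K^\circ G$ is known at time $t_0$, satisfies $\|y\|^2\le Cn$, and gives

$$\frac1n\sum_iG_i\big(M_i(t_1)-M_i(t_0)\big)=\frac\eta n\sum_{nt_0\le m<nt_1}\Big(y_{I_m}s_{I_m}-\frac1n\sum_jy_js_j\Big).\tag{6}$$

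Split $y$ at level $B$. By Azuma's inequality, the entries with $|y_j|\le B$ contribute more than a fixed tolerance with probability exponentially small in $n$. This survives a union bound over $e^{o(n)}$ masks.

The other entries form a set $S$ of size at most $Cn/B^2$. They contribute at most

$$\frac\eta n\|y\|\Big(\sum_{j\in S}(N_j(T)+T)^2\Big)^{1/2}.$$

By (4) at level $\sqrt B$, this tends to zero as $B\to\infty$, uniformly over masks. Thus (6) tends to zero for the random mask $Z^n$ as well.

Finally, $\|M(t)\|\le\eta L(\|N(T)\|+T\sqrt n)$ gives uniform integrability. The limit of (6) shows that $M$ is a $\mathcal G$-martingale. □

We call these laws *tagged limits*. Their drift is unknown, but its finite energy is enough.

**Lemma B.3** (Removing the drift)**.** *In a tagged limit, let $\tau\le T$ be a $\mathcal G$-stopping time. Consider an event determined by $\mathcal G_\tau$ and the increments of $M+F$ after $\tau$. If it has probability at most $a<1$ when these are replaced by the increments of $M$, then its probability is at most*

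$$\Psi(a):=\frac{CT+1}{\log(1/a)}.$$

*Proof.* Write $dM=\sqrt v\,dB$ with $B$ a $\mathcal G$-Brownian motion. Föllmer's entropy bound states that, for adapted $U$, the law of $B+U$ has relative entropy at most $\frac12\mathbb E\int\dot U^2$ with respect to Wiener measure (Lehec, 2013, Proposition 1). Apply it conditionally on $\mathcal G_\tau$, with $\dot U=\dot F/\sqrt v$. The resulting entropy $H$ is at most $CT$. For any event, $P(E)\log(1/P^0(E))\le H+\log2$, where $P^0$ is the driftless law. □

## C. Proof of the Arrival Estimates

If a part of Proposition 5.1 failed, its failure events would have probability $e^{-o(\sqrt n)}$ along some sequence. In part 4 we let $\varepsilon_2\to0$ along the sequence and take $Z^n$ to be an offending mask. It therefore suffices to prove the corresponding strict bounds for every tagged limit.

We use a Skorokhod representation, and pass to a subsequence with one type of loss and $\beta_n\to\beta\in[16/\eta,\infty]$. The points of $N$, and the values of $Y$ just before and after them, then converge almost surely.

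**Small intervals and part 2.** Let $\rho<\eta/4$ be small, let $t\ge\rho$, and let $I$ be an interval of length at most $4\rho$. The process $N$ has a point in $[t-\rho,t]$ with probability at most $\rho$. Lemma B.3 at time $t-\rho$ gives

$$\mathbb P(Y(t)\in I)\le\pi(\rho):=\rho+\Psi(C\sqrt\rho),\tag{7}$$

and $\pi(\rho)\to0$ as $\rho\to0$. In particular, $Y(\tau-)\ne0$ at all points $\tau$ of $N$. The jump rule therefore passes to the limit: $Y(\tau)=Y(\tau-)+\eta s_\beta(Y(\tau-))$.

The map $y\mapsto y+\eta s_\beta(y)$ is at least $y$ everywhere and at least $\eta/4$ on $[-\eta/4,0]$. Since $\eta\beta\ge16$, it has slope at least $1/2$ on $(-\infty,-\eta/4]$. Its preimage of $[-\rho,\rho]$ is thus contained in $[-\rho,\rho]$ together with one interval of length $4\rho$. Hence

$$\mathbb E\,\#\{\tau\in N:\min(|Y(\tau-)|,|Y(\tau)|)\le\rho\}\le\rho+2T\pi(\rho).\tag{8}$$

With the uniform integrability in (4), this proves part 2.

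**Convergence of arrival times.** Let $\sigma=\inf\{t\ge1:Y(t)=0\}$. By (8), $Y$ is bounded away from zero on compact subsets of $[1,\sigma\wedge T)$. On $\{\sigma<T\}$, Lemma B.3 shows that $Y$ takes both signs immediately after $\sigma$, before the next point of $N$.

At finite $n$, a sign change at a step that does not draw $i$ forces $|Y_i|=O(n^{-1/4})$. It follows that $\sigma_i\wedge T\to\sigma\wedge T$ almost surely.

**Part 1.** Put $a=\eta/4$, $T'=T-2$, $H_k=(-(k+1)a,-ka]$, and

$$m_k=\frac1{T'}\int_1^{T-1}\mathbb P(t<\sigma,\ Y(t)\in H_k)\,dt.$$

All jumps are nonnegative, and those from $Y\le0$ have size at least $2a$. A jump from $H_0$ lands above zero, and the path cannot return without hitting zero. At most one such jump occurs in $(1,\sigma)$, so $m_0\le1/T'$.

Let $\psi_k$ be a translate of a fixed smooth nondecreasing function, rising from $0$ to $1$ within $H_k$. No jump lowers $\psi_k(Y)$, and a jump from $H_{k+1}$ raises it by one. Apply Itô's formula from time $1$ to $\sigma\wedge(T-1)$, and bound the drift by Cauchy–Schwarz. This gives $T'm_{k+1}\le1+CT'(\sqrt{m_k}+m_k)$, so

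$$m_{k+1}\le1/T'+2C\sqrt{m_k}.$$

The constant is independent of $T$. Each $m_k$ therefore tends to zero as $T\to\infty$, uniformly over tagged limits. Averaging Lemma B.2(3) in time and using Chebyshev's inequality,

$$4/\phi\le\mathbb P(\sigma<T-1)+\sum_{k<k_0}m_k+C/k_0^2.$$

Choose $k_0$ and then $T$ so that $\mathbb P(\sigma<T-1)\ge3.95/\phi$. This proves part 1 and fixes $T$.

**Part 3.** On $\{\sigma\le T-1\}$, the process $N$ has a point in $(\sigma,\sigma+r]$ with probability at most $r$. The increments of $M$ after $\sigma$ form a Brownian motion run at speed $v$. By scaling, the time they spend in $(0,r)$ during $r$ epochs is at least

$$\frac r{2\phi\eta^2}\int_0^{\eta^2}\mathbf 1\{0<B_t<\sqrt r\}\,dt$$

for a standard Brownian motion $B$. After division by $r^{3/2}$, this converges in law to a positive multiple of Brownian local time at zero. It therefore exceeds $2r^{7/4}$ with probability tending to one as $r\to0$.

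The same holds for $(-r,0)$. Lemma B.3 transfers both statements to $Y$, uniformly over tagged limits. Fatou's lemma transfers them to finite $n$.

**Part 4.** Let $\tau_0=1$, and let $\tau_1,\tau_2,\dots$ be the later points of $N$. Start from $Y(\tau_k)$ with $|Y(\tau_k)|>\rho$ and follow the increments of $M$. The time of hitting zero has conditional density at most $C/\rho^2$.

The closure $\bar Z$ is $\mathcal G_0$-measurable and has measure at most $\varepsilon_1$. By (7), (8) and Lemma B.3,

$$\mathbb P(\sigma\in\bar Z)\le\mathbb P(N(T)>k_0)+\rho+(2T+1)\pi(\rho)+(k_0+1)\Psi(C\varepsilon_1/\rho^2).$$

Choose $k_0$, then $\rho$, then $\varepsilon_1$ to make this smaller than $\varepsilon$. These choices do not depend on $h$. □

## D. Proof of the Exit Theorem

Take $T$ from Proposition 5.1, and put $z_j=x_j^\top u_m$. Then $u_{m+1}=u_m+g_{I_m}x_{I_m}$, where

$$g_j=\eta\,\frac{s_\beta(Y_j+\delta\gamma^mz_j)-s_\beta(Y_j)}{\gamma^{m+1}\delta}\quad(\delta>0),\qquad g_j=\frac\eta\gamma s_\beta'(Y_j)z_j\quad(\delta=0).$$

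Clip each $g_j$ at $\pm3A\sqrt d$, and set $g=0$ once $\|u_m\|$ has left the range in $\mathcal E$. Drawing a clipped entry causes an exit with or without clipping. The event $\mathcal E$ is therefore unchanged, and now $\|u_m\|\le5A\sqrt d$ always.

We apply Lemma A.1(2) three times, at a total cost of at most $3/10$. Every other estimate holds with overwhelming probability. If $\delta\ge w_1$, the $g_j$ are bounded. In all three applications the increments are then $O((1+|y_j|)/n)$ for a vector with $\|y\|^2=O(n)$, so these too hold with overwhelming probability. It remains to show that the estimates are incompatible with $\mathcal E$.

Put $\varepsilon=1/(20\phi)$, so that $\varepsilon n\le0.1d$. Take $\varepsilon_1$ and $r_0$ from Proposition 5.1. Choose $k$ with $(1-\varepsilon_1/T)^k\le1/31$, and set $\zeta=\varsigma_k/(6A)$. The remaining constants are chosen in the order $\omega,h,\varepsilon_3,\rho,w_0$, with $w_0\le\eta/16$.

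**Step 1: bounded energy.** Let $V_m=n^{-2}\sum_{l<m}\|g\|^2$, with $g$ evaluated at step $l$. Consider the nonnegative process

$$W_m=\tfrac12V_m+(25A^2d-\|u_m\|^2)/n.$$

Since $2g_jz_j+K_{jj}g_j^2\ge\frac12g_j^2-4z_j^2$, its compensator is at most $(25+4LT)A^2$. Lemma A.1(2) gives

$$V_{nT}\le V_\star:=20(25+4LT)A^2.\tag{9}$$

**Step 2: projections move little after arrival.** For an arriving sample $i$, let $\xi_i$ accumulate the increments $K^\circ_{iI_m}g_{I_m}$ from time $\sigma_i$. Freeze it at time $\sigma_i+h$, or earlier if $|\xi_i|>\zeta/2$. Let $\mathcal W_m$ be the set of samples that have arrived and are not frozen.

Given $\omega>0$, apply Proposition 5.1(4), with $\omega$ in place of $\varepsilon$, to masks whose entries all equal one interval of length $2h$. For small $h$, this gives $|\mathcal W_m|\le\omega n$ at every step. By (D1), the conditional mean increment of $W=n^{-1}\sum_i\xi_i^2$ is then

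$$\frac2{n^2}\sum_{i\in\mathcal W_m}\xi_i(K^\circ g)_i+\frac1{n^2}\sum_jg_j^2\sum_{i\in\mathcal W_m}(K^\circ_{ij})^2\le\frac{C\sqrt\omega}n\Big(1+\frac{\|g\|^2}n\Big).$$

Stop $W$ at the first $m$ with $|\mathcal W_m|>\omega n$ or $V_{m+1}>V_\star$. Both conditions are predictable, and the stopped compensator is at most $C\sqrt\omega(T+V_\star)$. For small $\omega$, Lemma A.1(2) shows that at most $0.1d$ samples reach $|\xi_i|>\zeta/2$.

Take also $h\le\varepsilon/2$. By Lemma A.1(1), at most $0.1d$ samples are themselves drawn within $h$ epochs after arrival. Thus all but $0.2d$ arriving samples satisfy

$$|z_i(t)-z_i(\sigma_i)|\le\zeta/2\qquad(\sigma_i\le t\le\sigma_i+h).\tag{10}$$

**Step 3: a short description.** Call index $j$ *heavy* at step $m$ if $|Y_j|\le\rho$ or $\delta|z_j|>\rho/2$. Given $\varepsilon_3>0$, choose $\rho$ by Proposition 5.1(2) so that at most $\varepsilon_3n/2$ draws are heavy for the first reason.

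At any step, at most $CA^2\delta^2n/\rho^2$ indices are heavy for the second reason. For small $w_0$, Lemma A.1(1) bounds the total number of heavy draws by $\varepsilon_3n$.

All other indices satisfy $|g_j|\le\nu|z_j|$, where $\nu=2\eta\sup_{|y|\ge\rho/2}|s_\beta'(y)|$ tends to zero with $w_0$. Let $e_m$ be the sum of the updates of $u$ at such draws. The process $\|e_m\|^2/d$, stopped on exceeding $1$, has compensator at most $2LT(\nu A+\nu^2A^2)$. For small $w_0$, Lemma A.1(2) gives $\max_m\|e_m\|\le\varepsilon_3\sqrt d$.

The whole path $u_m$ therefore lies within $\varepsilon_3\sqrt d$ of

$$E_S=\operatorname{span}\big(u,\ x_j:j\in S\big)$$

for some $S$ of size $\lfloor\varepsilon_3n\rfloor$. For each such $S$, fix in advance an $\varepsilon_3\sqrt d$-net of the ball of radius $A\sqrt d$ in $E_S$. On $\mathcal E$ there are net points $p_1,\dots,p_{T/h}$ with

$$\|u(lh)-p_l\|\le2\varepsilon_3\sqrt d.\tag{11}$$

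The number of possible tuples is at most

$$\binom n{\lfloor\varepsilon_3n\rfloor}(3A/\varepsilon_3)^{(\varepsilon_3n+1)T/h}.$$

For small $\varepsilon_3$ this is below $e^{\varepsilon_2n}$, where $\varepsilon_2$ comes from Proposition 5.1(4) for $\varepsilon$ and $h$. We also require $\varepsilon_3\le\min(\varsigma_k,1/(4A))$.

**Step 4: many samples arrive with a nonzero projection.** For each possible tuple, let $Z_i'$ be the union of the intervals $((l-1)h,lh]$ for which $|x_i^\top p_l|\le3\zeta$. Put $Z_i=Z_i'$ if $Z_i'$ has measure at most $\varepsilon_1$, and $Z_i=\varnothing$ otherwise. These masks form a deterministic family. By Proposition 5.1(4), the realized mask catches at most $0.1d$ samples.

For the realized tuple, $\|p_l\|\ge\sqrt d/(2A)$. Choose $k$ values of $l$ independently and uniformly. By (D4), at most $3d$ samples have $|x_i^\top p_l|\le3\zeta$ for one of the chosen values. A sample whose set $Z_i'$ has measure above $\varepsilon_1$ is among them with probability at least $30/31$. There are therefore at most $3.1d$ such samples.

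By (11), at most $4L\varepsilon_3^2Td/(h\zeta^2)$ samples have $|z_i(lh)-x_i^\top p_l|>\zeta$ for some $l$. Choose $\varepsilon_3$ so that this is at most $0.1d$.

Remove these three groups, and the exceptions to (10), from the $3.9d$ arrivals. At least $0.4d$ samples remain. Each has $|z_i|>2\zeta$ at the first mesh time at or after $\sigma_i$. By (10), $z_i$ has constant sign and $|z_i|\ge\zeta$ throughout $[\sigma_i,\sigma_i+h]$.

**Step 5: too much energy.** Put $\zeta'=\zeta e^{-2\mu T}$, and let $r$ be the largest power of $1/2$ not exceeding $\zeta'w/4$. For small $w_0$ we have $r\le\min(h,r_0)$. Only finitely many values of $r$ occur for $w\ge w_1$.

Suppose that $z_i\ge\zeta$ and $-r<Y_i<0$. The opposite signs are symmetric. Both smooth losses have $|s_\beta'|\ge\beta/5$ on $[-1/(4\beta),1/(4\beta)]$. Consider the segment from $Y_i$ to $Y_i+\delta\gamma^mz_i$.

- If $\delta\ge1/\beta$, it crosses zero and contains $[0,\zeta'/(4\beta)]$. Along it, $s_\beta$ drops by at least $\zeta'/20$. This includes the hinge.
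- If $0<\delta<1/\beta$, it contains $[Y_i,Y_i+\zeta'\delta/4]$. Along it, $s_\beta$ drops by at least $\beta\zeta'\delta/20$.
- If $\delta=0$, the derivative bound applies directly.

In every case $|g_i|\ge\eta\zeta'/(20w)$, and clipping preserves this for large $n$. By Proposition 5.1(3), at least $0.3d$ samples spend $r^{7/4}$ epochs in this situation. Hence

$$V_{nT}\ge\frac{0.3d}n\,r^{7/4}\Big(\frac{\eta\zeta'}{20w}\Big)^2\ge\frac{w^{-1/4}}{C},$$

with $C$ independent of $w$. For small $w_0$ this contradicts (9). The choice of $w_0$ did not involve $w_1$, which proves Theorem 3.1. □

## E. Proofs of the Long-Time Theorems

We divide time into windows of $T$ epochs and apply Theorem 3.1 conditionally at the start of each.

*Proof of Theorem 3.2(1).* For the Huberized hinge with $\eta\beta\ge16$, every factor of $\gamma^{-m}\Phi_m$ has all singular values at least one. Thus $\|u_m\|$ is nondecreasing.

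The vectors $N^{(k)}$ are independent and identically distributed, with $\mathbb E\|N^{(k)}\|^2\le2n$. By (5) and the ergodic theorem, the average of $\|\theta\|/\sqrt d$ over window starts almost surely has limit superior at most a constant $R_1$, which is independent of $T$. Asymptotically, at least half the windows therefore start in the ball of radius $2R_1\sqrt d$.

Apply Theorem 3.1 with $R=2R_1$, $\delta=0$ and $w_1=1/\beta$. Each such window multiplies $\|u_m\|$ by at least $A$ with conditional probability at least $1/2$. The martingale strong law gives

$$\liminf_{t\to\infty}\Lambda^{(d)}_{1,t}\ge\frac{\log A}{4T}-2\mu.$$

Choose $A$ large and put $\beta_0=1/w_0$. □

*Proof of Theorem 3.2(2).* Fix $\beta$ and $t$, and take $T$ for the radius $R+R_0$. Put $\Sigma_m=\gamma^{-2m}\Phi_m\Phi_m^\top$. Each normalized factor $Q$ is symmetric and satisfies $Q^4\preceq I+C_\beta x_{I_m}x_{I_m}^\top$. Since $\operatorname{Tr}[(Q\Sigma Q)^2]\le\operatorname{Tr}(\Sigma^2Q^4)$,

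$$\mathbb E[\operatorname{Tr}\Sigma_{m+1}^2\mid I_0,\dots,I_{m-1}]\le(1+C_\beta L/n)\operatorname{Tr}\Sigma_m^2.$$

The maximal inequality gives $\max_{m\le nt}\|\gamma^{-m}\Phi_m\|_{\rm op}\le n^{0.3}$ with probability tending to one. As $u$ is an independent Gaussian, all $|z_i|$ are then at most $n^{1/3}$ up to time $t$, again with probability tending to one.

Let $a_m=z_{I_m}^2/(K_{I_mI_m}\|u_m\|^2)$. An update changes only the component along $x_{I_m}$, so $\|u_{m+1}\|^2\ge(1-a_m)\|u_m\|^2$. The conditional mean of $a_m$ is at most $2L/n$. By Chebyshev's inequality, $\min(a_m,n^{-1/5})$ sums to at most $3LT$ in each of the finitely many windows, with probability tending to one.

While $\|u_m\|^2\ge n^{0.9}$, this truncation is inactive. By induction it stays inactive up to time $t$, and the total decrease of $\log\|u_m\|$ in each window is at most $3LT$.

Take $\log A>3LT$, so that every exit is upward. By Lemma A.2, Theorem 3.1 and Azuma's inequality, at least a quarter of the $k=\lfloor t/T\rfloor$ complete windows have an exit, with probability at least $1-e^{-k/8}-o(1)$. For large $t$, this gives

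$$\Lambda^{(d)}_{1,t}\ge\frac{\log A}{5T}-4L-2\mu.$$

Choose $A$ large and put $\beta_0=1/w_0$. □

*Proof of Theorem 3.3.* By Lemma A.2, both runs stay in the ball of radius $(R+R_0)\sqrt d$ for $e^{b\sqrt n}$ epochs. Take $T$ for this radius, and let $D_m=\|\theta_m'-\theta_m\|^2/d$.

Discarding the component along $x_{I_m}$ shows that the conditional mean of $D_{m+1}$ is at least $\gamma^2(1-2L/n)D_m$. Thus $e^{C_1m/n}D_m$ is a submartingale for $C_1=3(\mu+L)$. Within a window, it satisfies the hypothesis of Lemma A.1(1) while the runs remain in the ball.

Put $\chi=\frac12e^{-C_1T/2}$. For any fixed $\delta_1>0$, with overwhelming probability, all $m\le m'$ in the window satisfy

$$\sqrt{D_m}\ge\delta_1\quad\Longrightarrow\quad\sqrt{D_{m'}}\ge\chi\sqrt{D_m}.\tag{12}$$

Take $A=2e^{2\mu T}/\chi$, the corresponding $w_0$, and $\beta_0=1/w_0$. Let $\delta_1=w_1=\min(\delta,\chi w_0)$.

Suppose that a window starts with $\sqrt D=\delta'\in[\delta_1,w_0]$. Theorem 3.1 gives an exit, and (12) forces it to be upward. The separation then reaches $2\delta'/\chi$, so by (12) it is at least $2\delta'$ at the end of the window. If $\delta'>w_0$, it ends at least at $\chi w_0$.

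With overwhelming probability, a window therefore takes any $\delta'\ge\delta_1$ to at least $\min(2\delta',\chi w_0)$. Take a union bound over $e^{b\sqrt n}$ windows, with $b$ small. Using (12) between window starts proves the theorem with $\delta_\star=\chi^2w_0$. □

## F. Proofs for the Gaussian Specialization

*Proof of Proposition 4.1.* Conditions (D1), (D2) and (D4) are unaffected by the signs of the rows, so for them we may ignore the labels.

The bounds on $\|K\|_{\rm op}$ and $K_{ii}$ are standard. Given $x_j$, the entries $K_{ij}$ with $i\ne j$ are independent $\mathcal N(0,K_{jj}/d)$ variables. A fourth-moment bound shows that $\sum_{i\neq j}K_{ij}^4$ exceeds twice its mean with probability $O(n^{-2})$. A union bound gives (D1).

Theorem 2.1 of El Karoui (2010), applied to the kernel $y\mapsto y^2$, states that $\|(K_{ij}^2)-d^{-1}\mathbf 1\mathbf 1^\top-I\|_{\rm op}\to0$ in probability. This gives (D2).

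For (D3), a small perturbation of $\theta$ removes zero margins without creating new errors. Given the features, there are at most $(en/d)^d$ linear sign patterns. By Chernoff's bound, each makes fewer than $qn/2$ errors with probability at most $e^{-qn/8}$. The hypothesis makes the union bound tend to zero and ensures that $qn/2\ge4d$.

For (D4), fix $k$, a small $\varsigma$, and a set $S$ of $\lfloor\varsigma n\rfloor$ rows. Condition on those rows. Write $p_l=a_lp+e_l$, where $\|p\|\le1$, $|a_l|\le1$, and $e_l$ lies in the unit ball of their span. Using $\varsigma$-nets for these parameters gives at most $(3/\varsigma)^{d+k+k\varsigma n}$ tuples $(\hat p_l)$, one of which has $\|p_l-\hat p_l\|\le3\varsigma$ for every $l$. We keep only tuples with all $\|\hat p_l\|\ge1/2$.

Put $B=\sqrt{18kL}$. If $\|K\|_{\rm op}\le L$, at most $d/2$ indices have $|x_i^\top(p_l-\hat p_l)|>B\varsigma/\sqrt d$ for some $l$. For a fixed net tuple, the indices outside $S$ satisfy $\min_l|x_i^\top\hat p_l|\le(B+1)\varsigma/\sqrt d$ independently, each with probability at most $2k(B+1)\varsigma$. The probability that $2d$ indices do so, for some $S$ and some tuple, is at most

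$$4^n(3/\varsigma)^{d+k+k\varsigma n}\big(2k(B+1)\varsigma\big)^{2d}.$$

This is at most $e^{-d}$ for small $\varsigma=\varsigma_k$ and $n\ge n_k$. Outside this event, the count in (D4) is at most $2d+d/2+\varsigma n\le3d$.

Take $n_k\ge k$. Define $\mathcal D_n$ by (D1)–(D3), with tolerances tending to zero slowly enough, and by (D4) for those $k$ with $n_k\le n$. □

*Proof of Corollary 4.2.* For the logistic loss, $|s_\beta'|\le\beta/4$. If $\eta\beta<8$, every factor of $\Phi_m$ has norm at most $\gamma$ for large $n$. This gives both lower bounds. By Theorem 3.2(2), each fixed $\eta>0$ is chaotic for all large $\beta$, which proves part 1.

When $c=0$, the rescaled iterate $\beta\theta_m$ solves (2) with sharpness $1$, step size $\beta\eta$ and ridge $\lambda/\beta$. It has the same cocycle. Apply Theorem 3.2(2) with $\lambda=1$ and any fixed $\eta$. For every sufficiently small ridge $\lambda'=1/\beta$, ordinary logistic regression is then chaotic at step size $\eta/\lambda'$. Since $\eta$ is arbitrary, part 2 follows. □
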